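\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\tt T}}
\newcommand{\F}{{\tt F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\def\b{{\bf b}}
\def\c{{\bf c}}
\def\e{{\bf e}}
\def\f{{\bf f}}
\def\g{{\bf g}}
\def\r{{\bf r}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Reflective Kaczmarz algorithms for least squares\\ without a convergence horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

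\begin{document}
\maketitle

\begin{abstract}
The algorithm of [Steinerberger, Q. Appl. Math., 79:3, 419--429, 2021] reflects a point through randomly chosen equations of a linear system and averages the first $N$ iterates. For least squares, the error bound of [Shao, arXiv:2407.19226] contains a convergence horizon, that is, a term which does not decay with $N$. In this paper we remove this term. First, we keep the iteration, the distribution of each row index and the plain average, and only let the algorithm retrace some of its steps. This multiplies the horizon by $O(\kappa_\F^2\log N/N)$, where $\kappa_\F$ is the scaled condition number. Second, for the original independent rows, we show that decreasing weights give a mean square error $O(1/\log N)$, and we treat blocks and restarts. Third, we prove that these two rates are optimal in their respective classes, and we find the best leading constants for each inconsistent system. We also compute the exact horizon of the original algorithm and the non-Gaussian limit law of its output.
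\end{abstract}

\section{Introduction}

Kaczmarz methods solve a linear system by visiting one equation at a time. The randomised version converges linearly on consistent systems \cite{SV}, and on inconsistent systems it reaches a ball around the least squares solution \cite{Needell,ZF}. This paper is about the variant in which projections are replaced by reflections \cite{Stein,Shao23,Shao24}.

Let $A\in\mathbb{R}^{m\times n}$ have rank $n$, rows $A_1^\T,\ldots,A_m^\T$ and singular values $\sigma_1\geq\cdots\geq\sigma_n$, and let $\b\in\mathbb{R}^m$. Starting from any $\x_0$, the \emph{reflective Kaczmarz algorithm} computes
\begin{equation}\label{iter}
\x_{k+1}=\x_k+2\,\frac{b_{i_k}-A_{i_k}^\T\x_k}{\|A_{i_k}\|^2}A_{i_k},
\qquad \bar\x_N=\frac1N\sum_{k=0}^{N-1}\x_k ,
\end{equation}
where $i_k=i$ with probability $p_i=\|A_i\|^2/\|A\|_\F^2$. Steinerberger \cite{Stein} introduced it for invertible $A$, with independent indices. Shao \cite[Theorem 3.3]{Shao24} extended his estimate to least squares. With $\x_*=A^+\b$, $\c=\b-A\x_*$ and $\kappa_\F=\|A\|_\F/\sigma_n$, the result is
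\begin{equation}\label{shao}
\E\|\bar\x_N-\x_*\|^2\leq\frac{1+\kappa_\F^2}{N}\|\x_0-\x_*\|^2
+\Big(2+2\kappa_\F^2+\frac{10\kappa_\F^6}{N^2}\Big)\frac{\|\c\|^2}{\|A\|_\F^2}.
\end{equation}
The second term, the \emph{convergence horizon}, stays above $2\|\c\|^2/\sigma_n^2$ for all $N$. To our knowledge, \eqref{shao} is the best bound available for this iteration on inconsistent systems. The restarted method of \cite{YLZ} and the Douglas--Rachford methods of \cite{HSX} are analysed for consistent systems, and the cyclic order solves a different equation \cite{Shao23}.

For projections, it is known how to remove the horizon. Epperly, Goldshlager and Webber \cite{EGW} do so by tail averaging, and Whiting \cite{Whiting} by decreasing the relaxation parameter. Both obtain an error of order $\kappa_\F^2\|\c\|^2/(\sigma_n^2N)$. Their proofs use the fact that a step contracts in mean square, up to an additive term. Reflections do not contract, and when $\c\neq0$ the quantity $\E\|\x_k-\x_*\|^2$ grows linearly in $k$. So it is not clear that any average of reflected points converges to $\x_*$.

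We show that suitable averages do converge, and we determine how fast they can do so. The results fall into three groups, which we now describe.

\subsection{Reflective Kaczmarz algorithm with backtracking}

A reflection is undone by applying it again. Hence, by repeating earlier indices in reverse order, the iteration \eqref{iter} can explore a tree of logarithmic depth instead of a path of length $N$. We construct such an index sequence in which every $i_k$ still has distribution $(p_i)$. Our main result (Theorem \ref{thm:main}) is that the plain average then satisfies, for all $N\geq 1$,
\begin{equation}\label{intro:main}
\E\|\bar\x_N-\x_*\|^2\leq\frac{8\kappa_\F^2}{N}\|\x_0-\x_*\|^2
+\frac{64L\log_2(2+N/L)}{N}\cdot\frac{\|\c\|^2}{\sigma_n^2},
\qquad L=\lceil\kappa_\F^2\rceil .
\end{equation}
Moreover, $\bar\x_N\to\x_*$ almost surely. A version that needs no knowledge of $\kappa_\F$ loses one more logarithm (Corollary \ref{cor:free}).

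The branching rate is kept below the Kesten--Stigum threshold \cite{KS}, whose role for averages of tree-indexed Markov chains is explained by Rohe \cite{Rohe}. For stationary reversible chains, the path gives the smallest variance among all trees of a given size \cite{Weibel}. Branching helps here because the reflected points drift away from the solution.

\subsection{Weighted averages, blocks and restarts}

We can also keep the independent indices and change only the average. With weights inversely proportional to $\E\|\x_k-\x_*\|^2$, Corollary \ref{cor:weights} gives
\begin{equation}\label{intro:weights}
\E\Big\|\sum_{k=0}^{N-1}w_k\x_k-\x_*\Big\|^2\leq
\frac{4(\kappa_\F^2-1)\,s}{\ln\big(1+4sN/\|\x_0-\x_*\|^2\big)},
\qquad s=\frac{\|\c\|^2}{\|A\|_\F^2}.
\end{equation}
The argument applies to block reflections as well. There it dispenses with the a priori bound on the iterates assumed in \cite[Theorems 4.9 and 4.11]{Shao24} (Corollary \ref{cor:block}). If restarting from an average is allowed, it yields the rate of \cite{EGW} up to absolute constants (Corollary \ref{cor:restart}).

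\subsection{Exact constants and lower bounds}

In Section \ref{sec:exact} we show that one explicit number $\Gamma=\Gamma(A,\b)$, which is positive whenever $\c\ne0$, determines the leading terms. Unless the rows split into mutually orthogonal groups,
\begin{equation}\label{intro:gamma}
\Gamma=\|\c\|^2\Big(\frac1n\sum_{j=1}^n\frac1{\sigma_j^2}-\frac1{\|A\|_\F^2}\Big).
\end{equation}
The following statements hold for an inconsistent system and almost every $\x_0$.
\begin{itemize}
\item With independent indices, the left side of \eqref{shao} tends to $2\Gamma$, and $\bar\x_N$ has a non-degenerate limit law (Theorems \ref{thm:path} and \ref{thm:law}). So no better analysis of the original algorithm can remove its horizon.
\item With independent indices and the best real weights, the error is $(4\Gamma+o(1))/\ln N$ (Theorem \ref{thm:path}).
\item With the best tree on $N$ vertices and the best convex weights, the error is
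\[
\Big(\frac{2\Gamma}{-\ln(1-2\kappa_\F^{-2})}+o(1)\Big)\frac{\ln N}{N},
\]
provided $\kappa_\F^2>2$ (Theorem \ref{thm:tree}). So the logarithm in \eqref{intro:main} is necessary for backtracking methods.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\F$ for the Frobenius norm. Throughout, $A$ has no zero row and has rank $n\geq2$. Full column rank is only a convenience. In general the iterates stay in $\x_0+{\rm range}(A^\T)$, and the results apply on that space, with $n={\rm Rank}(A)$ and $\x_*$ the least squares solution nearest to $\x_0$.

For an index $i$ with distribution $(p_i)$, put
\[
P_i=\frac{A_iA_i^\T}{\|A_i\|^2},\quad \R_i=I-2P_i,\quad \r_i=\frac{c_iA_i}{\|A_i\|^2},\quad
H=\E P_i=\frac{A^\T A}{\|A\|_\F^2},\quad M=\E\R_i=I-2H .
\]
Let $T_i$ be the affine reflection in \eqref{iter}, so that $\x_{k+1}=T_{i_k}(\x_k)$ and $T_i\circ T_i$ is the identity. Since $A^\T\c=0$,
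\begin{equation}\label{basic}
T_i(\x_*+\e)=\x_*+\R_i\e+2\r_i,\qquad \R_i\r_i=-\r_i,\qquad \E\r_i=0,\qquad \E\|\r_i\|^2=s .
\end{equation}
Note that $\kappa_\F^2s=\|\c\|^2/\sigma_n^2$. The $n\geq2$ eigenvalues of $H$ sum to $1$ and the least one is $\kappa_\F^{-2}$. So they lie in $[\kappa_\F^{-2},1-\kappa_\F^{-2}]$, and
\[
q:=\|M\|=1-2\kappa_\F^{-2}\in[0,1).
\]
We write $\e_k=\x_k-\x_*$ and $d_k=\|\e_0\|^2+4sk$, and we use the convention $0^0=1$. In the rest of the paper, constants in $O(\cdot)$ may depend on $A$, $\b$ and $\x_0$.

\subsection{Two results from probability}

These are needed only for Theorem \ref{thm:law}.

\begin{prop}[a special case of Theorem 7.1.4 in \cite{EK}]\label{prop:fclt}
Let $(Y_k,\mathcal F_k)$ be a vector-valued martingale with deterministic $Y_0$ and uniformly bounded increments $\Delta Y_k=Y_{k+1}-Y_k$. Suppose that $\frac1N\sum_{k<N}\E[\Delta Y_k\Delta Y_k^\T\mid\mathcal F_k]$ converges in probability to a deterministic matrix $C$. Then $(N^{-1/2}Y_{\lfloor Nt\rfloor})_{0\le t\le 1}$ converges in law to a Brownian motion with covariance $C$.
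\end{prop}

\begin{prop}[Cameron--Martin formula, see Chapter XI of \cite{RY}]\label{prop:cm}
If $B$ is a standard real Brownian motion and $a\in\mathbb R$, then
$\E\exp\big(-\frac{a^2}{2}\int_0^1B_t^2\,dt\big)=(\cosh a)^{-1/2}$.
\end{prop}

\section{Reflective Kaczmarz algorithm with backtracking}\label{sec:back}

In this section we construct the index sequence and prove \eqref{intro:main}. Fix an integer $L\geq1$. A \emph{segment} is a word of $L$ newly drawn independent indices with distribution $(p_i)$. We write $\omega^{\rm rev}$ for the word $\omega$ read backwards.

\begin{itemize}
\item {\bf Algorithm 1:} Let $W_0$ be the empty word. For $j\geq1$, a random word $W_j$ is generated by
\[
W_j=\omega\,W_{j-1}'\,W_{j-1}''\,\omega^{\rm rev},
\]
where $\omega$ is a segment and $W_{j-1}',W_{j-1}''$ are new independent copies of $W_{j-1}$. Run \eqref{iter} with
\[
i_0i_1i_2\cdots=\omega_1W_1\,\omega_2W_2\,\omega_3W_3\cdots ,
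\]
where the $\omega_j$ are segments and all the factors are generated independently. We call $\omega_jW_j$ the $j$-th \emph{phase}.
\end{itemize}

By induction on $j$, reading $W_j$ brings the iterate back to where it was. The points visited are therefore indexed by a tree.

\begin{defn}[Iterates on a tree]\label{def:tree}
Consider a deterministic tree with root $o$. Write $|v|$ for the depth of a vertex $v$, $v^-$ for its parent, and $u\wedge v$ for the last common ancestor of $u$ and $v$. Give the vertices $v\neq o$ independent labels $i_v$ with distribution $(p_i)$, and set
\[
\x_o=\x_0,\qquad \x_v=T_{i_v}(\x_{v^-}),\qquad \e_v=\x_v-\x_* .
\]
\end{defn}

A path gives the algorithm with independent indices. In that case the next lemma is \cite[Lemmas 3.1 and 3.2]{Shao24}.

\begin{lem}\label{lem:moments}
For all vertices $u,v$ we have $\E\|\e_v\|^2=d_{|v|}$ and
$\E\langle\e_u,\e_v\rangle\leq q^{\dist(u,v)}\,d_{|u\wedge v|}$.
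\end{lem}

\begin{proof}
By \eqref{basic}, $\e_v=\R_{i_v}(\e_{v^-}-2\r_{i_v})$. The matrix $\R_{i_v}$ is orthogonal, and $\r_{i_v}$ has mean zero and is independent of $\e_{v^-}$. Hence $\E\|\e_v\|^2=\E\|\e_{v^-}\|^2+4s$, which proves the first claim.

Let $a=u\wedge v$, and condition on the labels between $o$ and $a$. Then $\e_u$ and $\e_v$ are independent. By \eqref{basic} their conditional means are $M^{|u|-|a|}\e_a$ and $M^{|v|-|a|}\e_a$. Thus
$\E\langle\e_u,\e_v\rangle=\E\langle\e_a,M^{\dist(u,v)}\e_a\rangle\leq q^{\dist(u,v)}d_{|a|}$.
\end{proof}

If the tree branches rarely enough, these correlations remain summable.

\begin{lem}\label{lem:count}
Let $L\geq\kappa_\F^2$. Consider a tree of depth at most $D$ in which all degrees are at most $3$, and any two vertices of degree $3$ are at distance at least $L$. Let $v_0,\ldots,v_N$ be a deterministic walk that crosses each edge at most once in each direction. Then
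\[
\E\Big\|\sum_{k=0}^{N-1}\e_{v_k}\Big\|^2\leq 8\kappa_\F^2\,N\,d_D .
\]
\end{lem}

\begin{proof}
Fix a vertex $u$ and an integer $a\geq0$. We claim that at most $4\cdot2^{a/L}$ vertices are at distance $a+1$ from $u$. To see this, move away from $u$ at random, choosing uniformly among the available edges at each step. At a vertex other than $u$ there are two choices if the degree is $3$, and at most one otherwise. At $u$ the corresponding numbers are at most four and two. On a path $u=u_0,\ldots,u_{a+1}$, at most $1+a/L$ of the vertices $u_0,\ldots,u_a$ have degree $3$. So each vertex at distance $a+1$ is reached with probability at least $2^{-2-a/L}$, and the claim follows.

Hence at most $4\cdot2^{a/L}$ edges have their endpoints at distances $a$ and $a+1$ from $u$. Assign each time $l<N$ to the edge joining $v_l$ and $v_{l+1}$. Each edge receives at most two times, so
\[
\sum_{l=0}^{N-1}q^{\dist(u,v_l)}\leq 8\sum_{a\geq0}\big(2^{1/L}q\big)^a\leq8\kappa_\F^2 .
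\]
In the last step we used $2^{1/L}\leq1+1/L$, which gives
\[
2^{1/L}q\leq(1+\kappa_\F^{-2})(1-2\kappa_\F^{-2})\leq1-\kappa_\F^{-2}.
\]
Now take $u=v_k$, apply Lemma \ref{lem:moments}, and sum over $k<N$.
\end{proof}

\begin{thm}[Convergence rate of {\bf Algorithm 1} for least squares]\label{thm:main}
Let $L\geq\kappa_\F^2$, and let $\x_0,\x_1,\ldots$ be generated by {\bf Algorithm 1}. Put
\[
D_N=\min\{N,\ 2L\log_2(2+N/L)\}.
\]
Then for every $N\geq1$,
\begin{equation}\label{eq:main}
\E\left[\,\Big\|\x_*-\frac1N\sum_{k=0}^{N-1}\x_k\Big\|^2\,\right]
\leq\frac{8\kappa_\F^2}{N}\|\x_*-\x_0\|^2+\frac{32D_N}{N}\cdot\frac{\|\c\|^2}{\sigma_n^2}.
\end{equation}
Moreover, $\bar\x_N\to\x_*$ almost surely.
\end{thm}

\begin{proof}
Define a walk from $v_0=o$ as follows. If $i_k$ is newly drawn, let $v_{k+1}$ be a new child of $v_k$ with label $i_k$. If $i_k$ belongs to a reversed segment, let $v_{k+1}=v_k^-$. In the second case $i_k$ is the label of $v_k$, by the nested form of $W_j$. Since $T_{i_k}$ is an involution, $\x_k=\x_{v_k}$ for all $k$.

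The tree and the walk are deterministic, and each edge is crossed at most once in each direction. A vertex has two children only if it is the end of a segment, and it never has more. So degrees are at most $3$, and vertices of degree $3$ are at distance at least $L$ from each other.

The word $W_j$ has length $2L(2^j-1)$. Hence phase $j$ has length at least $2^jL$, and at least $L(2^j-2)$ steps precede it. If $i_{N-1}$ lies in phase $j$, then $j\leq\log_2(2+N/L)$. Up to the end of phase $j$ the depth is at most $2jL$, since $\omega_1\cdots\omega_j$ contributes $jL$ and $W_j$ contributes at most $jL$. The depth after $N$ steps is also at most $N$. So the subtree visited by $v_0,\ldots,v_N$ has depth at most $D_N$, and Lemma \ref{lem:count} gives
\[
\E\|\bar\x_N-\x_*\|^2\leq\frac{8\kappa_\F^2}{N}\big(\|\e_0\|^2+4sD_N\big).
\]
This is \eqref{eq:main}.

The bound is summable along $N=l^2$, so $\bar\x_{l^2}\to\x_*$ almost surely. For $k\leq N$ we have the deterministic estimate
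$\|\e_k\|\leq\|\e_0\|+2D_N\max_i\|\r_i\|=O(\log N)$. Thus for $l^2\leq N<(l+1)^2$,
\[
\|\bar\x_N-\x_*\|\leq\|\bar\x_{l^2}-\x_*\|+O(l^{-1}\log l),
\]
and the whole sequence converges.
\end{proof}

Since $D_N\leq N$, the bound \eqref{eq:main} never exceeds an absolute multiple of \eqref{shao}. With $L=\lceil\kappa_\F^2\rceil$, its second term falls below $\varepsilon\|\c\|^2/\sigma_n^2$ after a number of steps of order $\kappa_\F^2\varepsilon^{-1}\log(1/\varepsilon)$. A step costs the same as before, and the extra storage is a stack of at most $D_N$ row indices. The parameter $L$ can be avoided as follows.

\begin{cor}\label{cor:free}
Modify {\bf Algorithm 1} so that all segments in phase $j$ have length $j$. Then, for all $A,\b,\x_0$, we have $\E\|\bar\x_N-\x_*\|^2=O(N^{-1}\log^2N)$, and $\bar\x_N\to\x_*$ almost surely.
\end{cor}

\begin{proof}
Phase $j$ has length at least $2^j$ and reaches depth at most $2j^2$. So the depth up to time $N$ is $O(\log^2N)$. Let $j_0=\lceil\kappa_\F^2\rceil$. The phases before $j_0$ contribute a bounded vector to $\sum_k\e_k$. The rest of the walk lies in the tree obtained by deleting the vertices created by $W_1,\ldots,W_{j_0-1}$, and Lemma \ref{lem:count} applies to this tree with $L=j_0$. This proves the mean square bound. Almost sure convergence follows as in Theorem \ref{thm:main}, with $\log^2$ in place of $\log$.
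\end{proof}

\section{Weighted averages, blocks and restarts}\label{sec:block}

We return to independent sampling. The proofs are the same for rows and for blocks, so we consider
\begin{equation}\label{blockiter}
\x_{k+1}=\x_k+2A_{Z_k}^+(\b_{Z_k}-A_{Z_k}\x_k).
\end{equation}
Here $Z_0,Z_1,\ldots$ are independent copies of a random set $Z$ of row indices, which contains each index with positive probability, and $A_Z,\b_Z$ consist of the rows in $Z$. Both block algorithms of \cite[Section 4]{Shao24} have this form. In this section only, let
\[
P_Z=A_Z^+A_Z,\quad \R_Z=I-2P_Z,\quad H=\E P_Z,\quad
\x_\circ=H^{-1}\E[A_Z^+\b_Z],\quad \r_Z=A_Z^+(\b_Z-A_Z\x_\circ),
\]
and let $M=I-2H$, $s=\E\|\r_Z\|^2$, $\e_k=\x_k-\x_\circ$. The matrix $H$ is positive definite because $A$ has full column rank. Denote its least eigenvalue by $h\in(0,1]$, and put $K=\max\{1,h^{-1}-1\}$.

The point $\x_\circ$ is the weighted least squares solution identified for block projections by Goldshlager, Hu and Lin \cite{GHL}. The relations \eqref{basic} hold with $Z$ and $\x_\circ$ in place of $i$ and $\x_*$, so again $\E\|\e_k\|^2=d_k$. For single rows with distribution $(p_i)$, we have $\x_\circ=\x_*$ and $K=\kappa_\F^2-1$.

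\subsection{Without restarts}

\begin{thm}[Convergence rate of weighted averages]\label{thm:weights}
Let $w_0\geq\cdots\geq w_{N-1}\geq0$ have sum $1$, and let $\hat\x=\sum_kw_k\x_k$, where the $\x_k$ are generated by \eqref{blockiter}. Then
\[
\E\|\hat\x-\x_\circ\|^2\leq K\sum_{k=0}^{N-1}w_k^2d_k,
\qquad
\E\|H^{1/2}(\hat\x-\x_\circ)\|^2\leq\sum_{k=0}^{N-1}w_k^2d_k .
\]
\end{thm}

\begin{proof}
Let $X$ be $I$ or $H$. Since $\E[\e_l\mid\e_k]=M^{l-k}\e_k$ for $l\geq k$,
\[
\E\|X^{1/2}(\hat\x-\x_\circ)\|^2=\sum_kw_k\,\E\langle\e_k,X\varphi_k(M)\e_k\rangle,
\qquad \varphi_k(t)=w_k+2\sum_{l>k}w_lt^{l-k}.
\]
Let $\mu\in[h,1]$ be an eigenvalue of $H$, and let $t=1-2\mu$. If $t\leq0$, the sum over $l>k$ is alternating, with terms of nonincreasing size and a nonpositive first term. So $\varphi_k(t)\leq w_k$. If $t>0$, then $\varphi_k(t)\leq w_k\frac{1+t}{1-t}=w_k(\mu^{-1}-1)$. In both cases $\varphi_k(t)\leq Kw_k$ and $\mu\varphi_k(t)\leq w_k$. The two claims now follow from $\E\|\e_k\|^2=d_k$.
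\end{proof}

The right side is minimised by the classical inverse-variance weights.

\begin{cor}\label{cor:weights}
Consider \eqref{iter} with independent indices, $\x_0\neq\x_*$ and $\c\neq0$. If $w_k$ is proportional to $1/d_k$, then
\begin{align}
\E\|\hat\x-\x_*\|^2&\leq\frac{\kappa_\F^2-1}{\sum_{k<N}d_k^{-1}}\leq\frac{4(\kappa_\F^2-1)s}{\ln(1+4sN/d_0)},\label{eq:harm}\\
\E\|A\hat\x-\b\|^2&\leq\Big(1+\frac{4}{\ln(1+4sN/d_0)}\Big)\|\c\|^2 .\nonumber
\end{align}
\end{cor}

\begin{proof}
We have $\sum_kw_k^2d_k=(\sum_{k<N}d_k^{-1})^{-1}$ and $\sum_{k<N}d_k^{-1}\geq\int_0^N(d_0+4st)^{-1}dt$. For the second line, use
$\|A\hat\x-\b\|^2=\|\c\|^2+\|A\|_\F^2\|H^{1/2}(\hat\x-\x_*)\|^2$.
\end{proof}

The harmonic mean of the $d_k$ is at most their arithmetic mean. So the middle term of \eqref{eq:harm} is at most $(\kappa_\F^2-1)(d_0/N+2s)$, which is smaller than \eqref{shao} for every $N$. If the ratio $d_0/s$ is unknown, we can use the \emph{harmonic weights}
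\begin{equation}\label{harmonic}
w_k=\frac1{(k+1)\ell_N},\qquad \ell_N=\sum_{k=1}^N\frac1k ,
\end{equation}
for which $\sum_kw_k^2d_k\leq2d_0/\ell_N^2+4s/\ell_N$.

For blocks, $\x_\circ$ may differ from $\x_*$. The next result bounds the distance to $\x_*$ with no hypothesis on the size of the iterates.

\begin{cor}\label{cor:block}
For the iteration \eqref{blockiter} and $N\geq2K$,
\[
\E\|\bar\x_N-\x_*\|^2\leq\frac{4K}{N}\|\x_0-\x_*\|^2+\frac4h\,\E\|A_Z^+\c_Z\|^2 .
\]
\end{cor}

\begin{proof}
Let $\delta=\x_\circ-\x_*$. Then $A_Z^+\c_Z=\r_Z+P_Z\delta$. Since $P_Z\r_Z=\r_Z$ has mean zero,
\[
\E\|A_Z^+\c_Z\|^2=s+\delta^\T H\delta\geq s+h\|\delta\|^2 .
\]
Theorem \ref{thm:weights} with equal weights gives
\[
\E\|\bar\x_N-\x_*\|^2\leq2\|\delta\|^2+\frac{2K}{N}\big(2\|\x_0-\x_*\|^2+2\|\delta\|^2\big)+4Ks .
\]
It remains to use $4K/N\leq2$ and $K\leq1/h$.
\end{proof}

\subsection{With restarts}

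Restarting from the average was suggested in \cite{Stein} and analysed for consistent systems in \cite{YLZ}. By Theorem \ref{thm:weights}, a restart supplies the contraction that the tail averaging argument of \cite{EGW} needs.

\begin{cor}\label{cor:restart}
Let $L\geq2K$ be an integer and $\z_0=\x_0$. Let $\z_{j+1}$ be the plain average of the first $L$ points of a new run of \eqref{blockiter} started at $\z_j$. Then for all $J\geq1$,
\[
\E\Big\|\frac1J\sum_{j=J}^{2J-1}\z_j-\x_\circ\Big\|^2\leq\frac3J\Big(2^{-J}\|\x_0-\x_\circ\|^2+4Ks\Big).
\]
\end{cor}

\begin{proof}
Put $\g_j=\z_j-\x_\circ$. Theorem \ref{thm:weights} gives $\E\|\g_{j+1}\|^2\leq\frac12\E\|\g_j\|^2+2Ks$, and so $\E\|\g_j\|^2\leq2^{-j}\|\g_0\|^2+4Ks$. The conditional mean of $\g_{j+1}$ given the past is $\frac1L\sum_{k<L}M^k\g_j$. The norm of this matrix is at most $\frac1L\max\{1,\frac1{2h}\}\leq K/L\leq\frac12$. Hence $\E\langle\g_j,\g_{j+l}\rangle\leq2^{-l}\E\|\g_j\|^2$. Expand the square and use $1+2\sum_{l\geq1}2^{-l}=3$.
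\end{proof}

This method uses fewer than $N=2JL$ reflections. For single rows and $L=\lceil2K\rceil$, the term $12Ks/J$ is at most $48\kappa_\F^2\|\c\|^2/(\sigma_n^2N)$.

\section{Exact constants and lower bounds}\label{sec:exact}

From now on we use single rows and assume $\c\neq0$. For a finite tree as in Definition \ref{def:tree} and real weights $w_v$ with sum $1$, write
\[
\Err=\E\Big\|\sum_vw_v\x_v-\x_*\Big\|^2 .
\]
The tree and the weights may depend on $A$, $\b$ and $\x_0$, but not on the random labels.

\subsection{The quantity $\Gamma$ and a formula for the error}

\begin{defn}
Join two row indices $i,j$ if $\langle A_i,A_j\rangle\neq0$. For each connected component $\alpha$ of this graph, let $\Pi_\alpha$ be the orthogonal projection onto the span of its rows, let $n_\alpha$ be the rank of $\Pi_\alpha$, and let $s_\alpha=\sum_{i\in\alpha}c_i^2/\|A\|_\F^2$. Define
\[
\Lambda=\sum_\alpha\frac{s_\alpha}{n_\alpha}\Pi_\alpha,\qquad
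G=H^{-1}-I=(I+M)(I-M)^{-1},\qquad \Gamma=\tr(\Lambda G).
\]
\end{defn}

The $\Pi_\alpha$ are mutually orthogonal, sum to $I$, and commute with every $\R_i$. The matrix $G$ is positive definite with norm $\kappa_\F^2-1$, so $0<\Gamma\leq(\kappa_\F^2-1)s$. If the graph is connected, then $\Lambda=(s/n)I$ and we obtain \eqref{intro:gamma}.

For a real $n\times n$ matrix $X$, put
\[
\Phi(X)=\E[\R_iX\R_i],\qquad \PP(X)=\sum_\alpha\frac{\tr(\Pi_\alpha X)}{n_\alpha}\Pi_\alpha .
\]
With $\Sigma=\E[\r_i\r_i^\T]$ we have $\PP(\Sigma)=\Lambda$.

\begin{lem}\label{lem:poisson}
For every $X$ there is a matrix $Y$ such that $X=\PP(X)+Y-\Phi(Y)$.
\end{lem}

\begin{proof}
For the Frobenius inner product, $\Phi$ is self-adjoint with norm at most $1$, and
\[
\langle X,X-\Phi(X)\rangle=\tfrac12\,\E\|X-\R_iX\R_i\|_\F^2 .
\]
So the kernel of $I-\Phi$ consists of the matrices that commute with every $P_i$. Such a matrix satisfies $XA_i=X^\T A_i=a_iA_i$, where $a_i=A_i^\T XA_i/\|A_i\|^2$. Evaluating $A_i^\T XA_j$ in two ways shows that $a_i=a_j$ whenever $\langle A_i,A_j\rangle\neq0$. Hence the kernel is spanned by the $\Pi_\alpha$, and $\PP$ is the orthogonal projection onto it. Therefore $X-\PP(X)$ lies in the range of $I-\Phi$.
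\end{proof}

Choose an orthonormal basis $\f_1,\ldots,\f_n$ with $M\f_j=t_j\f_j$, $\Lambda\f_j=\lambda_j\f_j$ and $t_1=q$. Then $|t_j|\leq q$ and
\begin{equation}\label{gammasum}
\Gamma=\sum_{j=1}^n\lambda_j\frac{1+t_j}{1-t_j}.
\end{equation}
For a vertex $v$ of depth $k\geq1$, put
\[
\xi_v=\e_v-M\e_{v^-},\qquad \beta_{j,k}=\E\langle\f_j,\xi_v\rangle^2,\qquad \epsilon_j=\langle\f_j,\e_0\rangle .
\]
We call $\x_0$ \emph{generic} if all the $\epsilon_j$ and all the $\beta_{j,k}$ are nonzero. Lower bounds need a condition of this kind, since $\x_0=\x_*$ and $w_o=1$ give $\Err=0$.

\begin{lem}\label{lem:beta}
We have $\beta_{j,k}=4\lambda_j(1-t_j^2)k+O(1)$ uniformly in $k$. Lebesgue almost every $\x_0$ is generic.
\end{lem}

\begin{proof}
Let $S_k=\E[\e_v\e_v^\T]$ for $|v|=k$. By \eqref{basic} and $\E\e_v=M^k\e_0$,
\[
S_{k+1}=\Phi(S_k)+4\Sigma+C_k+C_k^\T,\qquad C_k=2\,\E[\R_iM^k\e_0\r_i^\T].
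\]
Here $\sum_k\|C_k\|_\F<\infty$. By Lemma \ref{lem:poisson}, $\sum_{l<k}\Phi^l(\Sigma)=k\Lambda+Y-\Phi^k(Y)$ for some $Y$. As $\Phi$ does not increase the Frobenius norm, $S_k=4k\Lambda+O(1)$. The first claim follows from $\E[\xi_v\xi_v^\T]=S_k-MS_{k-1}M$.

As a function of $\e_0$, $\beta_{j,k}$ is a polynomial with quadratic part $\E\langle\f_j,(\R_i-M)Q\e_0\rangle^2$, where $Q$ is a random orthogonal matrix. The trace of this quadratic form is $\E\|(\R_i-M)\f_j\|^2=1-t_j^2>0$. So the non-generic points lie in a countable union of zero sets of nonzero polynomials.
\end{proof}

Write $u\succeq v$ if $u$ is $v$ or a descendant of $v$, and define
\[
F_v(t)=\sum_{u\succeq v}w_u\,t^{|u|-|v|}.
\]
The next decomposition is analogous to the variance formula for Ornstein--Uhlenbeck processes on trees in \cite{AHR}.

\begin{lem}\label{lem:formula}
We have $\Err=\sum_j\Err_j$, where
\begin{equation}\label{errj}
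\Err_j:=\E\Big\langle\f_j,\sum_vw_v\e_v\Big\rangle^2=\epsilon_j^2F_o(t_j)^2+\sum_{v\neq o}\beta_{j,|v|}F_v(t_j)^2 .
\end{equation}
Also, for every integer $D\geq0$,
\begin{equation}\label{flow}
(1-t)\sum_{|v|>D}F_v(t)=\sum_{|u|>D}w_u\big(1-t^{|u|-D}\big).
\end{equation}
For $D=0$ the right side equals $1-F_o(t)$.
\end{lem}

\begin{proof}
Iterating $\e_v=M\e_{v^-}+\xi_v$ gives
\[
\sum_vw_v\e_v=F_o(M)\e_0+\sum_{v\neq o}F_v(M)\xi_v .
\]
If the labels are revealed in any order in which parents precede children, then the $\xi_v$ are martingale differences. This proves \eqref{errj}. On the left side of \eqref{flow}, the coefficient of $w_u$ with $|u|>D$ is $(1-t)(1+t+\cdots+t^{|u|-D-1})$, and the other weights do not appear.
\end{proof}

\subsection{For independent rows}

\begin{thm}[Exact horizon and optimal weights]\label{thm:path}
Let $\x_0,\ldots,\x_{N-1}$ be generated by \eqref{iter} with independent indices.
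\begin{enumerate}
\item The plain average has $\Err=2\Gamma+O(1/N)$.
\item The harmonic weights \eqref{harmonic} have $\Err=4\Gamma/\ln N+O(1/\ln^2N)$.
\item If $\x_0$ is generic, then $\Err\geq4\Gamma/\ln N-O(1/\ln^2N)$, uniformly over all real weights with sum $1$.
\end{enumerate}
\end{thm}

\begin{proof}
The tree is a path, and we name its vertices $0,\ldots,N-1$.

(1). Here $F_k(t)=\frac{1-t^{N-k}}{N(1-t)}$. By \eqref{errj} and Lemma \ref{lem:beta},
\[
\Err_j=\frac{2\lambda_j(1-t_j^2)N^2+O(N)}{N^2(1-t_j)^2}.
\]
Sum over $j$ and use \eqref{gammasum}.

(2). With $w_N=0$, summation by parts gives
\[
(1-t)F_k(t)=w_k-\sum_{l=k+1}^N(w_{l-1}-w_l)t^{l-k}.
\]
We have $0\le w_{l-1}-w_l\leq w_k/(k+1)$ for $k<l<N$, and $w_{N-1}\leq w_k$. Hence
\[
(1-t_j)F_k(t_j)=w_k\Big(1+O\big(\tfrac1{k+1}+q^{N-k}\big)\Big).
\]
Substituting in \eqref{errj} gives $\Err_j=\ell_N^{-2}\big(4\lambda_j\frac{1+t_j}{1-t_j}\ln N+O(1)\big)$. Finally, $\ell_N=\ln N+O(1)$.

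(3). By \eqref{flow}, $F_0(t_j)+(1-t_j)\sum_{k\geq1}F_k(t_j)=1$. The Cauchy--Schwarz inequality and \eqref{errj} give
\[
1\leq\Err_j\Big(\epsilon_j^{-2}+(1-t_j)^2\sum_{k=1}^{N-1}\beta_{j,k}^{-1}\Big).
\]
If $\lambda_j>0$, then by Lemma \ref{lem:beta} the bracket equals $\frac{1-t_j}{4\lambda_j(1+t_j)}\ln N+O(1)$. It does not depend on the weights. Summing over these $j$ proves the claim.
\end{proof}

When the graph of the rows is connected, the true horizon thus involves the mean of the $\sigma_j^{-2}$, whereas \eqref{shao} involves their maximum. The ratio can be close to $n$.

We next identify the limit law of the plain average. For the iterates themselves, a central limit theorem for random Euclidean isometries is classical; see \cite{Varju} and the references there. The average behaves differently. It converges to a stochastic integral, by the mechanism familiar from unstable autoregressions \cite{CW}.

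\begin{thm}[Limit law of the plain average]\label{thm:law}
With independent indices, for every $\x_0$ and every $\theta\in\mathbb R^n$,
\[
\lim_{N\to\infty}\E\,e^{{\rm i}\langle\theta,\bar\x_N-\x_*\rangle}
=\prod_\alpha\Big[\cosh\Big(\frac2{n_\alpha}\sqrt{s_\alpha\,\theta^\T\Pi_\alpha G\theta}\Big)\Big]^{-n_\alpha/2}.
\]
In particular, $\bar\x_N$ does not converge to $\x_*$ in probability.
\end{thm}

\begin{proof}
Let $\mathcal F_k$ be generated by $i_0,\ldots,i_{k-1}$. Put $\g=(I-M)^{-1}\theta$, $Q_k=\R_{i_{k-1}}\cdots\R_{i_0}$, and
\[
\y_k=Q_k^\T\e_k,\qquad \z_k=\sum_{l<k}Q_l^\T(\R_{i_l}-M)\g .
\]
By \eqref{basic}, $\y_{k+1}-\y_k=-2Q_k^\T\r_{i_k}$. So $(\y_k,\z_k)$ is a martingale with bounded increments. Sum the identity $\e_{k+1}-M\e_k=(\R_{i_k}-M)\e_k+2\r_{i_k}$ over $k<N$ and take the inner product with $\g$. This gives
\begin{equation}\label{stochint}
\langle\theta,\bar\x_N-\x_*\rangle=\frac1N\sum_{k<N}\langle\y_k,\z_{k+1}-\z_k\rangle
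+\frac1N\Big\langle\g,\ \e_0-\e_N+2\sum_{k<N}\r_{i_k}\Big\rangle .
\end{equation}
The last term has second moment $O(1/N)$.

The blocks of the conditional covariance of the $k$-th increment of $(\y_k,\z_k)$ have the form $Q_k^\T XQ_k$, where $X$ is one of
\[
X_{yy}=4\Sigma,\qquad X_{zz}=\E[(\R_i-M)\g\g^\T(\R_i-M)],\qquad X_{zy}=-2\,\E[(\R_i-M)\g\r_i^\T].
\]
Since $\PP(X)$ commutes with $Q_k$, Lemma \ref{lem:poisson} gives
\[
Q_k^\T XQ_k=\PP(X)+Q_k^\T YQ_k-\E[Q_{k+1}^\T YQ_{k+1}\mid\mathcal F_k].
\]
The sum over $k<N$ is therefore $N\PP(X)$, plus a bounded telescoping sum, plus a martingale with bounded increments. Hence $\frac1N\sum_{k<N}Q_k^\T XQ_k\to\PP(X)$ in mean square. Now $\PP(X_{yy})=4\Lambda$, and
\begin{align*}
\tr(\Pi_\alpha X_{zz})&=\E\|(\R_i-M)\Pi_\alpha\g\|^2=\g^\T\Pi_\alpha(I-M^2)\g=\theta^\T\Pi_\alpha G\theta,\\
\tr(\Pi_\alpha X_{zy})&=-2\,\E\langle(\R_i-M)\r_i,\Pi_\alpha\g\rangle=2\langle(I+M)\E\r_i,\Pi_\alpha\g\rangle=0 .
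\end{align*}
By Proposition \ref{prop:fclt}, $N^{-1/2}(\y_{\lfloor Nt\rfloor},\z_{\lfloor Nt\rfloor})$ converges in law to a pair $(B,B')$ of independent Brownian motions. Their covariances are $4\Lambda$ and $\sum_\alpha n_\alpha^{-1}(\theta^\T\Pi_\alpha G\theta)\Pi_\alpha$.

Fix an integer $J\geq1$ and let $k_l=\lfloor Nl/J\rfloor$. In the first term on the right of \eqref{stochint}, replace $\y_k$ by $\y_{k_l}$ for $k_l\leq k<k_{l+1}$. The change is a sum of martingale differences, and $\E\|\y_k-\y_{k_l}\|^2\leq4sN/J$. So the change has second moment $O(1/J)$, uniformly in $N$. As $N\to\infty$, the modified term converges in law to
\[
\sum_{l<J}\langle B_{l/J},B'_{(l+1)/J}-B'_{l/J}\rangle .
\]
As $J\to\infty$, this tends in mean square to $\int_0^1\langle B,dB'\rangle$. Hence \eqref{stochint} converges in law to this integral.

In an orthonormal basis adapted to the $\Pi_\alpha$, the integral is a sum of independent terms. For each $\alpha$ there are $n_\alpha$ terms of the form $a_\alpha\int_0^1U\,dU'$, where $U,U'$ are independent standard real Brownian motions and $a_\alpha^2=4s_\alpha\theta^\T\Pi_\alpha G\theta/n_\alpha^2$. Given $U$, such a term is a centred Gaussian with variance $a_\alpha^2\int_0^1U_t^2dt$. Proposition \ref{prop:cm} now gives the formula. Since some $s_\alpha$ is positive, the limit is not identically $1$.
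\end{proof}

\subsection{For arbitrary trees}

\begin{thm}[Optimal rate of backtracking methods]\label{thm:tree}
Assume that $\kappa_\F^2>2$ and that $\x_0$ is generic. Let $\Err^*_N$ be the minimum of $\Err$ over all rooted trees with at most $N$ vertices and all nonnegative weights with sum $1$. Then
\[
\lim_{N\to\infty}\frac{N}{\ln N}\,\Err^*_N=\frac{2\Gamma}{\ln(1/q)} .
\]
\end{thm}

\begin{proof}
We first prove the upper bound. Fix $\rho\in(1,q^{-2})$, on which the implied constants may depend. Let $\nu_k=2^{\lfloor k\log_2\rho\rfloor}$, so that $\rho^k/2<\nu_k\leq\rho^k$. Let $D$ be the largest integer with $\rho^D\leq N/\sqrt{\ln N}$. Give each vertex of depth $k<D$ exactly $\nu_{k+1}/\nu_k$ children. Below each vertex of depth $D$, attach a path of $\ell$ further vertices, where $\ell$ is as large as the budget $N$ allows. The levels $0,\ldots,D$ contain $O(\nu_D)$ vertices, so
\[
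\nu_D\ell\sim N,\qquad \ell\asymp\sqrt{\ln N},\qquad D\sim\ln N/\ln\rho .
\]
Put weight $1/(\nu_D\ell)$ on each vertex of depth greater than $D$.

If $|v|=k\leq D$, then $|F_v(t_j)|\leq q^{D-k}/(\nu_k\ell(1-q))$. These vertices contribute to \eqref{errj} at most
\[
O(D)\sum_{k=0}^D\frac{q^{2(D-k)}}{\nu_k\ell^2}
\leq O\Big(\frac{D}{\nu_D\ell^2}\Big)\sum_{k=0}^D(\rho q^2)^{D-k}=o(D/N).
\]
Along each attached path, $F_v(t_j)$ takes the values $\frac{1-t_j^a}{\nu_D\ell(1-t_j)}$ for $a=1,\ldots,\ell$. There we also have $\beta_{j,|v|}=4\lambda_j(1-t_j^2)D+o(D)$, because $\ell=o(D)$. Since $\ell\to\infty$, the attached paths contribute $\big(4\lambda_j\frac{1+t_j}{1-t_j}+o(1)\big)D/N$. By \eqref{gammasum}, $\limsup N\Err_N^*/\ln N\leq4\Gamma/\ln\rho$. Now let $\rho$ increase to $q^{-2}$.

For the lower bound, take an optimal tree and optimal weights. Fix $\delta\in(0,1)$, and let
\[
D=\Big\lfloor\frac{(1-\delta)\ln N}{2\ln(1/q)}\Big\rfloor,\qquad
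\eta=\sum_uw_uq^{|u|-D}=q^{-D}F_o(q).
\]
Since $t_1=q$, \eqref{errj} and the upper bound give $\epsilon_1^2F_o(q)^2\leq\Err_N^*=O(\ln N/N)$. Also $q^{-D}\leq N^{(1-\delta)/2}$. Hence $\eta\to0$. The weights are nonnegative, $|t_j|\le q$, and $1-q^{|u|-D}\leq0$ for $|u|\leq D$. So \eqref{flow} gives
\[
(1-t_j)\sum_{|v|>D}F_v(t_j)\geq\sum_{|u|>D}w_u\big(1-q^{|u|-D}\big)\geq1-\eta .
\]
The sum on the left has at most $N$ terms. If $\lambda_j>0$ and $N$ is large, then Lemma \ref{lem:beta} and the Cauchy--Schwarz inequality yield
\[
\Err_j\geq\big(4\lambda_j(1-t_j^2)D-O(1)\big)\frac{(1-\eta)^2}{(1-t_j)^2N}.
\]
Summing over these $j$ gives $\Err_N^*\geq(4\Gamma-o(1))D/N$. Let $\delta$ decrease to $0$.
\end{proof}

The output of {\bf Algorithm 1} is a convex combination on a tree with at most $N$ vertices, so the theorem applies to it, and to any other fixed pattern of backtracking. For example, suppose that $n\geq3$ and all singular values are equal. Then $\kappa_\F^2=n$, $\Gamma=(n-1)s$ and $1/\ln(1/q)\geq q/(1-q)=(n-2)/2$. Hence
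\[
\frac{2\Gamma}{\ln(1/q)}\geq(n-1)(n-2)s\geq\frac29\,\kappa_\F^2\,\frac{\|\c\|^2}{\sigma_n^2}.
\]
Within this class of methods, the second term of \eqref{intro:main} is therefore asymptotically optimal up to an absolute constant.

\subsection{Some final comments}

Our lower bounds concern trees and weights that are fixed before the rows are drawn, and Theorem \ref{thm:tree} also needs nonnegative weights. They do not cover restarts, which leave the orbit of $\x_0$ under the reflections, and Corollary \ref{cor:restart} shows that restarts remove the logarithm. With restarts, reflections match the bounds for projections in \cite{EGW,Whiting} only up to constants, and we do not claim a faster general least squares solver. We do not know whether an adaptive choice of rows can remove the logarithm from \eqref{intro:main} while keeping the plain average.

\end{document}
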